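# THE NUMBER OF VERTICES OF THE GENERALIZED CLARKE EPIDERIVATIVE IN MULTI-OBJECTIVE DISCRETE OPTIMAL CONTROL WITH POLYHEDRAL TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toan expressed the generalized Clarke epiderivative of the extremum multifunction of a convex discrete optimal control problem as the efficient set of a linearized problem. We determine how large an explicit description of this set can be, under Toan's hypotheses and for tangent cones with a bounded number of generators. For fixed numbers $n$ of states and $s\ge2$ of objectives, the largest number of vertices at horizon $N$ has order $N^{e(n,s)}$, where $e(n,s)=\min\{n,\lfloor (n+s-1)/2\rfloor\}$. For time-invariant problems at an equilibrium, with $n\ge2$, the sharp exponent is $e(n-1,s)$. In that case our upper bound has an extra logarithmic factor when $s<n$ and $n+s$ is odd, which disappears on averaging over the horizon. Each exponent is attained by one system whose coefficients do not depend on $N$. For the first, it suffices to discount one of the objectives.

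*2020 Mathematics Subject Classification.* Primary: 49K40, 90C29; Secondary: 52B05, 93C55.

*Key words and phrases.* Multi-objective discrete optimal control, generalized Clarke epiderivative, efficient vertex, time-invariant system, upper bound theorem.

## 1. Introduction

Derivatives of the extremum multifunction describe how the efficient set of a vector optimization problem responds to a change of parameters. Their study goes back to Tanino [11]. Chuong and Yao [6] computed the generalized Clarke epiderivative, a notion due to Chen [5], for parametric vector programs, and An and Tung [3] obtained coderivative formulas for convex programs. In discrete optimal control, An and Toan [2] treated a single convex objective. Toan [12] then proved that, with several objectives, the epiderivative in a given direction is the efficient set of a linearized control problem.

That formula leaves a vector optimization problem to be solved. In both examples of [12] the stated answer is a single point. This raises the question of how far the formula can be made explicit in general, especially for time-invariant data. When the tangent cones are polyhedral, the epiderivative in each direction is specified by finitely many vertices, and we study their number.

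The closest earlier results concern linear programs with unrestricted coefficients. Murty [9] showed that a parametric linear program can have exponentially many breakpoints. Amenta and Ziegler [1] proved that, for fixed $d$, a planar projection of a $d$-polytope with $\mu$ facets can have on the order of $\mu^{\lfloor d/2\rfloor}$ vertices, matching McMullen's upper bound theorem [8]. By duality, this accounts for the exponent $\lfloor (n+1)/2\rfloor$ for two objectives, when the coefficients may be chosen freely at each stage and for each horizon. It does not determine what a time-invariant system can do, and we know of no earlier sharp bound for such systems.

In this paper we assume the hypotheses of [12] and a fixed bound on the number of generators of each tangent cone. Put
$$e(n,s)=\min\Big\{n,\Big\lfloor\frac{n+s-1}{2}\Big\rfloor\Big\}.$$
Our main result is that, for time-invariant problems at an equilibrium with $n\ge2$ states and $s\ge2$ objectives, the sharp exponent of growth in the horizon is $e(n-1,s)$. Without time invariance it is $e(n,s)$, and unequal discounting of the objectives already attains this value. Thus time invariance saves exactly one state variable. For example, with three states and two objectives, the bound falls from order $N^2$ to $O(N\log N)$. The upper bound theorem alone does not give this improvement.

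The proof rests on the fact that a shift in time moves the adjoint variables but fixes the weights of the objectives. Hence shifted dual configurations cannot represent different vertices. The idea of counting configurations by moving them to an end of an orbit comes from Liang's proof of the three distance theorem [7]. Our averaged estimate also uses the bookkeeping of incremental convex hull algorithms [10]. The examples are self-similar relatives of the deformed products of [1].

Section 2 states the problem and collects facts on polyhedral cones. Section 3 treats multi-objective linear programs whose columns are orbits of a linear map. Section 4 proves the results on control problems and gives an example.

## 2. Problem formulation and auxiliary results

### 2.1. Control problem

For a parameter $w=(w_0,\dots,w_{N-1})$, consider the minimization, with respect to $\mathbb R^s_+$, of
$$f(x,u,w)=\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N)$$
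subject to
$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k\quad(0\le k<N),\tag{1}$$
$$x_0\in C_0,\qquad x_N\in C_N,\qquad u_k\in\Omega_k.$$
Here $x_k\in\mathbb R^n$, all spaces are finite-dimensional, the constraint sets are closed and convex, and each $h_k$ has $s\ge2$ convex components.

Let $F(w)$ be the set of feasible cost vectors, and let $\mathcal F(w)=\operatorname{Min}F(w)$ be its set of efficient points. Fix a process $(\bar x,\bar u)$, feasible for $\bar w$, with cost $\bar y\in\mathcal F(\bar w)$. The generalized Clarke epiderivative is
$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{\eta:(w,\eta)\in T^C(\operatorname{epi}\mathcal F;(\bar w,\bar y))\},$$
where $T^C$ is the Clarke tangent cone. For convex sets we write $T$ for $T^C$.

Denote by $Z(w)$ the set of solutions $(x,u)$ of (1) with
$$x_0\in T(C_0;\bar x_0),\qquad x_N\in T(C_N;\bar x_N),\qquad u_k\in T(\Omega_k;\bar u_k).\tag{2}$$
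We use the following assumptions.

- **(A0)** The $h_k$ are Fréchet differentiable at the nominal process, and $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for $w$ near $\bar w$.
- **(A1)** For some $w$, a solution of (1) satisfies (2) with every cone replaced by its interior.
- **(A2)** $Z(0)=\{0\}$.
- **(A3)** Each cone in (2) is generated by at most $r$ vectors.

A problem satisfying all four is called *admissible*. By [12, Theorem 4.1 and formula (22)], assumptions (A0)–(A2) imply
$$D^C\mathcal F(\bar w,\bar y)(w)=\operatorname{Min}\{\nabla f(\bar x,\bar u,\bar w)(x,u,w):(x,u)\in Z(w)\}.\tag{3}$$

In an admissible problem $Z(w)$ is a bounded polyhedron. Therefore
$$P(w):=D^C\mathcal F(\bar w,\bar y)(w)+\mathbb R^s_+$$
is the sum of $\mathbb R^s_+$ and the polytope in braces in (3). The vertices of $P(w)$ form the smallest finite set whose convex hull has (3) as its efficient set. We study
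$$V=\max_w\ \#\{\text{vertices of }P(w)\}.$$

A problem is *stationary* if $A_k$, $B_k$, the cones $T(\Omega_k;\bar u_k)$, and the nominal Jacobians $\partial_xh_k$, $\partial_uh_k$ do not depend on $k<N$. A *time-invariant family* uses the same matrices, constraint sets, stage cost, terminal cost and constant nominal process for every horizon. Its members are stationary, and $V_N$ denotes the value of $V$ at horizon $N$.

Throughout the paper, constants in $O(\cdot)$ depend only on $n,s,r$.

### 2.2. Reduction to a parametric linear programming problem

For a finitely generated cone $K\subset\mathbb R^n\times\mathbb R^s$, put
$$K(b)=\{\eta:(b,\eta)\in K\},\qquad v(K)=\max_b\ \#\{\text{vertices of }K(b)\}.$$
If $K$ has generators $(a_i,c_i)$, then $K(b)$ consists of the vectors $\sum t_ic_i$ with $\sum t_ia_i=b$ and $t\ge0$.

Let $L(x_0,u)$ be the pair formed by the final state and the linearized cost when $w=0$. Let $(\Gamma w,\Theta w)$ be the same pair when $x_0=0$ and $u=0$. By superposition, the cone
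$$K=L\Big(T(C_0;\bar x_0)\times\prod_kT(\Omega_k;\bar u_k)\Big)+\big(-T(C_N;\bar x_N)\big)\times\mathbb R^s_+\tag{4}$$
satisfies $P(w)=\Theta w+K(-\Gamma w)$. Hence $V\le v(K)$. The cone $K$ has at most $r(N+2)+s$ generators.

### 2.3. Some facts on polyhedral cones

All faces are understood to be nonempty. Billera and Ehrenborg [4] proved that the cyclic polytope maximizes the cd-index, and hence the number of maximal chains of faces, among $\delta$-polytopes with $\mu$ vertices. By polarity, a $\delta$-polytope with at most $\mu$ vertices, or at most $\mu$ facets, has at most $C_\delta\,\mu^{\lfloor\delta/2\rfloor}$ chains of faces.

Let $D\subset\mathbb R^d$ be a polyhedral cone, and let $F_0\subset\dots\subset F_p=D$ be a maximal chain of faces. Put $L_i=\operatorname{span}F_i$. For $i\ge1$, the set $L_i^+=F_i+L_{i-1}$ is a half-space of $L_i$. We call
$$\gamma=(L_0;L_1^+,\dots,L_p^+)$$
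a *flag* of $D$, and write $\operatorname{Fl}(D)$ for the set of flags. The chain is recovered from $F_i=D\cap L_i$, but different cones may share a flag. Factoring out the lineality space and taking a cross-section gives
$$|\operatorname{Fl}(D)|\le C_d\,\mu^{\lfloor(d-1)/2\rfloor}\tag{5}$$
when $D$ is defined by at most $\mu$ inequalities, $\mu\ge1$.

Suppose that $D=\{\xi:\ell(\xi)\ge0\text{ for all }\ell\in\mathcal L\}$, where $\mathcal L$ is a finite set of nonzero linear forms. If $\ell\in\mathcal L$ does not vanish on $D$, its *level* with respect to $\gamma$ is the least $i$ with $\ell|_{L_i}\ne0$. Levels lie between $1$ and $p$.

**Lemma 2.1.** *Let $\gamma\in\operatorname{Fl}(D)$.*

*(a) If $e_j\in L_j^+\setminus L_{j-1}$ for each $j$, then $\sum_{j=1}^i\varepsilon^je_j\in\operatorname{ri}F_i$ for all small $\varepsilon>0$.*

*(b) Suppose that $\operatorname{int}D\neq\emptyset$, and let $D'$ be the cone defined by $\mathcal L'\subset\mathcal L$. Then $\gamma\in\operatorname{Fl}(D')$ if and only if $\mathcal L'$ contains a form of each level $1,\dots,p$.*

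*Proof.* (a) A form of level $j\le i$ vanishes at $e_1,\dots,e_{j-1}$ and is positive at $e_j$. So, for small $\varepsilon$, the given point of $L_i$ satisfies strictly every inequality that is not identically zero on $L_i$.

(b) If $\gamma\in\operatorname{Fl}(D')$, the facet $D'\cap L_{i-1}$ of $D'\cap L_i$ is cut out by a member of $\mathcal L'$, which has level $i$.

Conversely, suppose that all levels occur. The cone $D'\cap L_i$ contains $F_i$, so it spans $L_i$. A form of level $i$ shows that this cone lies in $L_i^+$ and has $D'\cap L_{i-1}$ as a facet. The resulting chain starts at the subspace $L_0$ and ends at $D'$, since $L_p=\mathbb R^d$. It is therefore maximal, and its flag is $\gamma$. ∎

## 3. The number of vertices in a multi-objective parametric linear programming problem

Put $d=n+s$. For a cone $K\subset\mathbb R^d$, let $K^*=\{\xi:\langle\xi,g\rangle\ge0\text{ for all }g\in K\}$. Let $\pi$ be the projection onto the last $s$ coordinates. We begin by relating the vertices of $K(b)$ to the flags of $K^*$.

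**Lemma 3.1.** *Let $K$ be generated by $\mu\ge1$ vectors.*

*(a) The number $v(K)$ is at most the number of faces of $K^*$, and $v(K)=O(\mu^{e(n,s)})$.*

*(b) Let $H$ be a linear automorphism with $\pi H=\pi$. Call two flags equivalent if an integer power of $H$ maps one to the other. Then $v(K)$ is at most $d+1$ times the number of equivalence classes that meet $\operatorname{Fl}(K^*)$.*

*Proof.* Fix $b$. For a vertex $\eta$ of $K(b)$, consider the face
$$F_\eta=\{\xi\in K^*:\langle\xi,(b,\eta)\rangle=0\}.$$
By linear programming duality, $\pi(F_\eta)$ is the cone of weights $\lambda$ for which $\eta$ minimizes $\langle\lambda,\cdot\rangle$ on $K(b)$. These cones have nonempty, pairwise disjoint interiors.

(a) The map $\eta\mapsto F_\eta$ is injective, so (5) gives $v(K)=O(\mu^{\lfloor(d-1)/2\rfloor})$. Also, each vertex is the unique minimizer of some weight. It is therefore the image of a basic solution of $\sum t_ia_i=b$, $t\ge0$. Such a solution is determined by its support, which has at most $n$ elements. Hence $v(K)=O(\mu^n)$.

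(b) Assign to $\eta$ a flag whose chain contains $F_\eta$, together with the index $i$ of that face. Suppose that $\eta$ and $\eta'$ receive the same index and the flags $\gamma$ and $H^t\gamma$. Apply Lemma 2.1(a) to vectors $e_j$ for the first flag and to $H^te_j$ for the second. This gives $\xi\in\operatorname{ri}F_\eta$ with $H^t\xi\in\operatorname{ri}F_{\eta'}$. Then $\pi\xi=\pi H^t\xi$ is interior to both $\pi(F_\eta)$ and $\pi(F_{\eta'})$, so $\eta=\eta'$. ∎

The next lemma bounds the number of flags created by one inequality. No general position assumption is needed. Put
$$\kappa=\Big\lfloor\frac{n+s-2}{2}\Big\rfloor .$$

**Lemma 3.2.** *Let $D\subset\mathbb R^d$ be a cone defined by at most $\mu$ inequalities, $\mu\ge1$. Let $\ell$ be a linear form, and put $D'=D\cap\{\ell\ge0\}$. Then*
$$|\operatorname{Fl}(D')\setminus\operatorname{Fl}(D)|=O(\mu^\kappa).$$

*Proof.* We may assume that $\ell\ne0$. Put $D''=D\cap\ker\ell$. By (5), applied in $\ker\ell$, we have $|\operatorname{Fl}(D'')|=O(\mu^\kappa)$. This settles the case $D'=D''$.

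Otherwise, take a maximal chain $F_0\subset\dots\subset F_p=D'$, and let $i$ be the level of $\ell$. Then $F_{i-1}=F_i\cap\ker\ell$. For $j\ge i$, the form $\ell$ is positive on $\operatorname{ri}F_j$, so $D$ and $D'$ coincide near each point of $\operatorname{ri}F_j$. Thus $G_j=D\cap\operatorname{span}F_j$ is a face of $D$, with $F_j=G_j\cap\{\ell\ge0\}$ and $G_p=D$.

If $\ell\ge0$ on $G_i$, then
$$F_0\subset\dots\subset F_i\subset G_{i+1}\subset\dots\subset G_p$$
is a maximal chain of $D$ with the same flag. So a new flag can arise only if $\ell$ changes sign on $G_i$.

In that case $\ker\ell$ meets $\operatorname{ri}G_j$ for every $j\ge i$, and
$$F_0\subset\dots\subset F_{i-1}=G_i\cap\ker\ell\subset G_{i+1}\cap\ker\ell\subset\dots\subset G_p\cap\ker\ell$$
is a maximal chain of $D''$. Together with $i$, it determines the original chain, because $G_j$ is the smallest face of $D$ containing $G_j\cap\ker\ell$. Hence there are at most $d\,|\operatorname{Fl}(D'')|$ new flags. ∎

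We also need a bound for Minkowski sums. For vertices it is due to Weibel [13]. We include an argument that covers all faces.

**Lemma 3.3.** *Let $P_1,\dots,P_r\subset\mathbb R^n$ be polytopes with at most $N$ vertices each. Then their sum $P$ has $O(N^{n-1})$ faces.*

*Proof.* Put $\delta=\dim P$. We may assume that $\delta\ge2$ and, after translations, that all summands lie in $\mathbb R^\delta$.

Take faces $F_0\subset\dots\subset F_{\delta-1}$ of $P$ with $\dim F_i=i$. Write $F_i=\sum_jF_{i,j}$, where $F_{i,j}$ is a face of $P_j$. For each $1\le i\le\delta-1$, choose $j$ such that the direction space of $F_{i,j}$ is not contained in that of $F_{i-1}$. Let $J$ be the set of chosen indices, so that $|J|\le\delta-1$.

By induction on $i$, the face $Q_i=\sum_{j\in J}F_{i,j}$ of $Q=\sum_{j\in J}P_j$ has the same direction space as $F_i$. Moreover, $Q_{i-1}$ has the same inner normal in $Q_i$ as $F_{i-1}$ has in $F_i$. At most two facets of $P$ are parallel to $Q_{\delta-1}$. Thus $J$ and the chain $(Q_i)$ determine $(F_i)$ up to two choices.

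A scaled copy of $Q$ is a section of the Cayley polytope $\operatorname{conv}\bigcup_{j\in J}(P_j\times\{e_j\})$, where the $e_j$ are the standard unit vectors. This polytope has at most $rN$ vertices and dimension at most $\delta+|J|-1\le2\delta-2$. It therefore has $O(N^{\delta-1})$ chains of faces, and so does its section. Summing over $J$ completes the proof. ∎

The following theorem is the main result of this section.

**Theorem 3.4.** *Let $n,s\ge2$, and let $S$ be a linear map of $\mathbb R^n\times\mathbb R^s$ that fixes every point of $\{0\}\times\mathbb R^s$. Let $g_1,\dots,g_r$ be vectors such that some linear form is positive at all $S^kg_j$ with $0\le k<N$. For $1\le M\le N$, let $K_M$ be generated by the $S^kg_j$ with $0\le k<M$ and by at most $r$ further vectors, which may depend on $M$. Then*

*(i) $v(K_N)=O(N^{n-1})$;*

*(ii) $v(K_N)=O(N^\kappa\log(N+1))$;*

*(iii) $\sum_{M=1}^Nv(K_M)=O(N^{\kappa+1})$.*

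*Proof.* We first prove (i). Put $P_j=\operatorname{conv}\{S^kg_j:0\le k<N\}$. Each $P_j$ lies in a translate of the range of $S-I$, which has dimension at most $n$. By Lemma 3.3, the sum $\sum_jP_j$ has $O(N^{n-1})$ faces.

Let $D$ be the cone of all $\xi$ that are nonnegative on every $P_j$. A face of $D$ is determined by the inequalities active at a relative interior point $\xi$. For each $j$, either no vector $S^kg_j$ is active, or the active ones are exactly those in the face of $P_j$ minimizing $\xi$. These minimizing faces are determined by the face of $\sum_jP_j$ minimizing $\xi$. So $D$ has at most $2^r$ times as many faces as the sum. Each further inequality at most doubles the number of faces, and Lemma 3.1(a) gives (i).

*Reduction to classes of flags.* The generalized kernel of $S$ has dimension at most $n$. Hence $\mathbb R^d=\ker S^n\oplus\operatorname{im}S^n$, and $S$ is invertible on the second summand, which contains $\{0\}\times\mathbb R^s$. Move the vectors $S^kg_j$ with $k<n$ to the set of further generators, and redefine $S$ as the identity on $\ker S^n$. The cones with $M\le n$ contribute $O(1)$. After renumbering, we may thus assume that $S$ is invertible, that the orbit generators of $K_M$ have indices $1\le k\le M$, and that there are $O(1)$ further generators.

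For an interval $J$ of integers, put
$$D(J)=\{\xi:\langle\xi,S^kg_j\rangle\ge0\text{ for }k\in J,\ 1\le j\le r\},\qquad \Phi J=\operatorname{Fl}(D(J)).$$
The map $H=S^{\mathsf T}$ satisfies
$$\pi H=\pi,\qquad HD(J+1)=D(J).$$
Let $c(M)$ be the number of classes, under powers of $H$, that meet $\Phi[1,M]$. Adding the further inequalities one at a time, we obtain from Lemmas 3.1(b) and 3.2 that
$$v(K_M)=O\big(c(M)+M^\kappa\big).\tag{6}$$

Let $\mathcal A_M$ be the set of flags in $\Phi[1,M]$ that are missing from at least one of $\Phi[2,M]$ and $\Phi[1,M-1]$. Lemma 3.2, applied $r$ times at each end, gives
$$|\mathcal A_M|=O(M^\kappa).\tag{7}$$

Fix $M\le N$ and $\gamma\in\Phi[1,M]$. By hypothesis, $D([1,M])$ has nonempty interior. For $1\le i\le p$, let $E_i$ be the set of $k\in[1,M]$ such that some form $\langle\cdot,S^kg_j\rangle$ has level $i$ with respect to $\gamma$. Here $1\le p\le d$. Call an interval $J\subset[1,M]$ *good* if $\gamma\in\Phi J$. By Lemma 2.1(b),
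$$J\text{ is good}\iff J\cap E_i\ne\emptyset\ \text{ for all }i.\tag{8}$$

*Proof of (ii).* Let $M\ge2$. If some good interval has $\lfloor M/2\rfloor$ elements, the class of $\gamma$ is counted by $c(\lfloor M/2\rfloor)$. Suppose that there is no such interval. By (8), every good interval then has more than $\lfloor M/2\rfloor$ elements, so it contains $k_*=\lceil M/2\rceil$.

Let $\alpha$ and $\beta$ be the largest integers for which $[1+\alpha,M]$ and $[1,M-\beta]$ are good. We treat the case $\alpha\ge\beta$; the other follows by exchanging left and right. For $0\le x\le\alpha$, let $b(x)$ be the least $b$ such that $[1+x,b]$ is good. Then $b(x)\ge M-\beta$.

By minimality, some $E_i$ meets $[1+x,b(x)]$ only at $b(x)$. Since this interval contains $k_*$, the number $b(x)$ is the least element of $E_i$ that is at least $k_*$. Thus $b(\cdot)$ takes at most $d$ values, and one value $b_*$ is taken at least $(\alpha+1)/d$ times.

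The corresponding intervals $[1+x,b_*]$ have distinct cardinalities $M-t$, where
$$0\le t=x+M-b_*\le2\alpha.$$
Each is good and ceases to be good when its right endpoint is removed. Shifting it to $[1,M-t]$ shows that the class of $\gamma$ meets $\mathcal A_{M-t}$. Consequently,
$$\sum_{t:\ \text{the class of }\gamma\text{ meets }\mathcal A_{M-t}}\frac1{t+1}\ \ge\ \frac{\alpha+1}{d(2\alpha+1)}\ >\ \frac1{2d},$$
where $t$ ranges over $0,\dots,M-1$. Summing over these classes and using (7), we get
$$c(M)\le c(\lfloor M/2\rfloor)+2d\sum_{t=0}^{M-1}\frac{|\mathcal A_{M-t}|}{t+1}=c(\lfloor M/2\rfloor)+O\big(M^\kappa\log(M+1)\big).$$
Since $\kappa\ge1$ and $c(1)=O(1)$, it follows that $c(N)=O(N^\kappa\log(N+1))$. Now (6) gives (ii).

*Proof of (iii).* From each class meeting $\Phi[1,M]$, choose a member $\gamma\in\Phi[1,M]$ for which $\min E_p$ is smallest.

If $\min E_p=1$, the facet in the chain of $\gamma$ is cut out by one of the $r$ inequalities with $k=1$. By (5), there are $O(M^\kappa)$ such flags. If $\min E_p>1$, then $\gamma\notin\Phi[2,M+1]$. Otherwise $H\gamma$ would belong to $\Phi[1,M]$ and have a smaller value of $\min E_p$. Hence
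$$\begin{aligned}c(M)&\le O(M^\kappa)+\big|\Phi[1,M]\setminus\Phi[1,M+1]\big|+\big|\Phi[1,M+1]\setminus\Phi[2,M+1]\big|\\&\le O(M^\kappa)+\big|\Phi[1,M]\big|-\big|\Phi[1,M+1]\big|+2|\mathcal A_{M+1}|.\end{aligned}$$
The middle terms telescope when we sum over $M$, and $|\Phi[1,1]|=O(1)$. Thus (6) and (7) give (iii). ∎

Our lower bounds use the following program with one real parameter. Fix $m,N\ge1$, and put
$$\rho_1=4,\qquad\rho_{j+1}=\rho_j^2,\qquad\Sigma_j=\{0\}\cup\{\rho_j^{-k}:0\le k<N\}.$$
Define
$$\varphi_j(t)=\max_{\sigma\in\Sigma_j}(2\sigma t-\sigma^2)=t^2-\operatorname{dist}(t,\Sigma_j)^2,$$
and define $\psi_j$ in the same way with $2\Sigma_j$ in place of $\Sigma_j$. Given $t_1\in\mathbb R$, consider
$$\begin{aligned}&\text{minimize}&&\sum_{j\le m}13^{m-j}y_j+\sum_{j<m}13^{m-j}y_j'\\&\text{subject to}&&y_j\ge\varphi_j(t_j)\ \ (j\le m),\qquad y_j'\ge\psi_j(t_j)\ \ (j<m),\end{aligned}\tag{9}$$
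where $t_{j+1}=y_j-y_j'$.

**Lemma 3.5.** *(a) The unique solution of (9) is obtained by making all its constraints equalities. It depends continuously on $t_1$.*

*(b) For any integers $0\le k_1<\dots<k_m<N$, there is $t_1>0$ such that, at this solution and for each $j$, the maximum defining $\varphi_j(t_j)$ is attained only at $\rho_j^{-k_j}$.*

*Proof.* (a) The equalities define a feasible point recursively, and this point is continuous in $t_1$. Let another feasible point differ from it by $(\delta_j,\delta_j')$, with the convention $\delta_m'=0$. Put $\Delta_j=|\delta_j|+|\delta_j'|$ and $\Delta_0=0$.

The functions $\varphi_j$ and $\psi_j$ have Lipschitz constants $2$ and $4$. So $\delta_j\ge-2\Delta_{j-1}$ and $\delta'_j\ge-4\Delta_{j-1}$, which gives $\delta_j+\delta_j'\ge\Delta_j-12\Delta_{j-1}$. The objective therefore increases by at least
$$\sum_{j\le m}13^{m-j}(\Delta_j-12\Delta_{j-1})\ge\sum_{j\le m}\Delta_j>0.$$

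(b) At the solution we have $t_{j+1}=\theta_j(t_j)$, where
$$\theta_j(t)=\operatorname{dist}(t,2\Sigma_j)^2-\operatorname{dist}(t,\Sigma_j)^2.$$
Put $\sigma_j=\rho_j^{-k_j}$ and $I_j=[\sigma_j,2\sigma_j]$. Every point of $2\Sigma_j$ is at least $2\sigma_j$ or at most $\sigma_j/2$, so $\theta_j(\sigma_j)\ge\sigma_j^2/4$. Also $\theta_j(2\sigma_j)\le0$. Since $k_{j+1}>k_j$, we have $2\sigma_{j+1}\le\sigma_j^2/8$. By continuity, $\theta_j(I_j)\supset I_{j+1}$.

Choosing preimages backwards from $I_m$, we find $t_1$ with $t_j\in I_j$ for all $j$. As $\rho_j\ge4$, each point of $I_j$ has $\sigma_j$ as its unique nearest point in $\Sigma_j$. ∎

## 4. The number of vertices of the epiderivative in a multi-objective discrete optimal control problem

We now apply the results of Section 3 to formula (3).

**Theorem 4.1.** *Let $n,s\ge2$.*

*(a) Every admissible stationary problem satisfies*
$$V=O\big(N^{e(n-1,s)}\log(N+1)\big).$$
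*The logarithm can be omitted if $n+s$ is even or $s\ge n$.*

*(b) If a time-invariant family is admissible at the horizons $1,\dots,N$, then*
$$\frac1N\sum_{M=1}^NV_M=O\big(N^{e(n-1,s)}\big).$$

*(c) There are a constant $c>0$ and a time-invariant family, admissible with $r=n+1$ at every horizon, such that*
$$V_N\ge c\,N^{e(n-1,s)}\qquad\text{for all }N\ge1.$$
*The family has rational data, linear costs, a diagonal state matrix, a scalar disturbance and at most $n-1$ controls.*

*Proof.* We first prove (a) and (b). If $N\le n$ or the control cone is $\{0\}$, they follow from Lemma 3.1(a). Assume otherwise.

The control cone is pointed. Indeed, if it contained a line, the control sequences with values in that line would form a space of dimension $N>n$. A nonzero one would then steer $x_0=0$ to $x_N=0$, contrary to (A2). Choose nonzero generators $\nu_j$ of this cone.

Write $Q=\partial_xh_k$ and $R=\partial_uh_k$ for $k<N$, and put $Q_N=\nabla h_N(\bar x_N)$. Define
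$$\widetilde A(x,\eta)=(Ax,\eta+Qx),\qquad W(x,\eta)=(x,\eta+Q_Nx),$$
$$S=W\widetilde AW^{-1},\qquad g_j=W(B\nu_j,R\nu_j).$$
The map $S$ fixes $\{0\}\times\mathbb R^s$ pointwise. The control $\nu_j$, applied at time $N-1-k$, contributes the generator $S^kg_j$ to the cone (4). That cone has at most $2r+s$ other generators.

No nontrivial nonnegative combination of the $S^kg_j$ with $0\le k<N$ vanishes. By pointedness, such a combination would give a nonzero element of $Z(0)$. Gordan's theorem therefore provides a linear form that is positive at all these vectors. Thus Theorem 3.4 applies, with $2r+s$ in place of $r$ and with some $g_j$ repeated if necessary.

Since $e(n-1,s)=\min\{n-1,\kappa\}$, parts (i) and (ii) of that theorem give the bound in (a). If $s\ge n$, then $e(n-1,s)=n-1$ and (i) suffices. If $n+s$ is even, then $\lfloor(n+s-1)/2\rfloor=\kappa$, and Lemma 3.1(a) replaces (ii). In a time-invariant family, $S$ and the $g_j$ do not depend on the horizon, so (i) and (iii) give (b).

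We now prove (c). Put
$$a=\min\{s-2,n-2\},\qquad m=\Big\lfloor\frac{n-a}2\Big\rfloor .$$
Then $m\ge1$ and $m+a=e(n-1,s)$. We first use $2m+a$ states and $2+a$ objectives.

*The system.* The controls are $u_j$ $(1\le j\le m)$, $u_j'$ $(1\le j<m)$ and $v_i$ $(1\le i\le a)$, all nonnegative. Here subscripts label coordinates, and time is written as an argument. Put $q_j=2u_j+4u_j'$, with $u_m'=0$ and $q_{m+1}=0$. Denoting the next state by a superscript $+$, we take
$$\begin{aligned}z^+&=4z-q_1+\textstyle\sum_iv_i,\\X_j^+&=\rho_{j+1}X_j+u_j-q_{j+1}-13^{m-j}w&&(1\le j\le m),\\(X_j')^+&=\rho_{j+1}X_j'+u_j'+q_{j+1}-13^{m-j}w&&(1\le j<m),\\Y_i^+&=\tfrac14Y_i+v_i-w&&(1\le i\le a).\end{aligned}\tag{10}$$
Call the states other than $z$ *resource states*. The initial constraint requires them to be nonnegative and $0\le z\le X_m$. The final constraint requires them to be nonpositive and leaves $z$ free. The objectives are
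$$f^1=z(N),\qquad f^2=\sum_{k<N}\sum_j\big(u_j(k)+4u_j'(k)\big),\qquad f^{2+i}=-2\sum_{k<N}v_i(k).$$
The nominal parameter and process are zero. All constraint sets are cones, so they equal their tangent cones.

*Admissibility.* Take $x_0$ and the controls in the interiors of their cones, and let the last disturbance be large. This proves (A1).

Suppose that $w=0$, and add up the final resource states. The terms $q_{j+1}$ cancel, because $X_j$ and $X_j'$ have the same multiplier. What remains is a combination, with positive coefficients, of all controls and all initial resource states. The final constraint forces these to vanish, and then $z(0)=0$. This proves (A2).

It follows that $F(0)=\{0\}$ and that every $F(w)$ is compact, which gives (A0). Finally, (A3) holds with $r=n+1$.

*The dual problem.* Take the direction $w=(0,\dots,0,1)$. Replacing $x_0$ by zero preserves feasibility and increases no objective, so we may set $x_0=0$ in computing $P(w)$.

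Let $\lambda$ be a positive weight with $\lambda_2=1$. Attach multipliers $y_j,y_j',\zeta_i\ge0$ to the final constraints on $X_j,X_j',Y_i$. Put $t_1=\lambda_1$ and $t_{j+1}=y_j-y'_j$. By linear programming duality, $-\min_{\eta\in P(w)}\langle\lambda,\eta\rangle$ is the minimum of
$$\sum_{j\le m}13^{m-j}y_j+\sum_{j<m}13^{m-j}y_j'+\sum_i\zeta_i$$
subject to the following inequalities for $0\le k<N$:
$$\begin{aligned}1-2\rho_j^kt_j+\rho_j^{2k}y_j&\ge0&&(j\le m),\\4-4\rho_j^kt_j+\rho_j^{2k}y_j'&\ge0&&(j<m),\\4^k\lambda_1-2\lambda_{2+i}+4^{-k}\zeta_i&\ge0&&(i\le a).\end{aligned}\tag{11}$$
Their left sides are the coefficients in the Lagrangian of $u_j$, $u_j'$ and $v_i$ at time $N-1-k$.

The problem in $y,y'$ is exactly (9). The remaining variables have the optimal values
$$\zeta_i=\lambda_1\max_{\sigma\in\{0,1,4,\dots,4^{N-1}\}}\Big(2\sigma\frac{\lambda_{2+i}}{\lambda_1}-\sigma^2\Big).$$
By Lemma 3.5(a), the dual solution is unique and continuous in $\lambda$.

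*Counting vertices.* Fix integers $0\le k_1<\dots<k_m<N$ and $0\le l_1,\dots,l_a<N$. Choose $\lambda_1=t_1$ by Lemma 3.5(b), and put $\lambda_{2+i}=4^{l_i}\lambda_1$. In the first line of (11), the only active index for $j$ is $k_j$. In the third line, the only active index for $i$ is $l_i$.

The relevant maximizers are unique, so these properties persist for nearby weights. After a small perturbation, $\lambda$ therefore also lies in the interior of the cone of weights of some vertex of $P(w)$. Assign this vertex to the chosen tuple.

Suppose that two tuples, with weights $\lambda$ and $\lambda'$, receive the same vertex. The optimal value is then affine on a segment extending slightly beyond both weights. The constraints (11) are jointly affine in the weight and the dual variables. So interpolation of the dual solutions at the ends of the segment gives optimal solutions along it, and by uniqueness these are the only ones. Each left side in (11) is thus a nonnegative affine function on the segment. It vanishes at the interior point $\lambda$ if and only if it vanishes at $\lambda'$. The two tuples coincide, and we obtain
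$$V_N\ge\binom NmN^a.\tag{12}$$
Since $V_N\ge1$ for every $N$, this gives $V_N\ge cN^{m+a}$.

If $n=2m+a+1$, add a resource state with equation $Y_0^+=Y_0-w$. If $s>2+a$, add zero objectives. Neither change affects admissibility or (12). ∎

Discounting one objective lets us remove a state from this construction.

**Theorem 4.2.** *Let $n\ge1$ and $s\ge2$. Every admissible problem satisfies $V=O(N^{e(n,s)})$. This order is attained, for all $N$, by one system with constant rational coefficients, at most $n$ controls, and the constraints $x_0\ge0$, $u_k\ge0$, $x_N\le0$. Its stage costs are fixed linear functions, the first discounted by the factor $1/4$ and the others undiscounted.*

*Proof.* The upper bound follows from (4) and Lemma 3.1(a).

For the lower bound, take the family of Theorem 4.1(c) with $n+1$ states. Delete $z$, which does not enter the other state equations, and replace the first objective by
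$$\sum_{k<N}4^{-k}\Big(\sum_iv_i(k)-q_1(k)\Big).$$
The verification of admissibility is unchanged. For zero initial state, the new objective equals $4^{1-N}z(N)$. Multiplying an objective by a positive number does not change the number of vertices. So (12) holds, now with $m+a=e(n,s)$. ∎

The following example shows the difference between the two theorems.

**Example 4.3.** Let $n=3$ and $s=2$. Consider
$$x_{k+1}=\begin{pmatrix}16&0&0\\0&16&0\\0&0&256\end{pmatrix}x_k+\begin{pmatrix}1&0&-2\\0&1&2\\0&0&1\end{pmatrix}u_k-\begin{pmatrix}13\\13\\1\end{pmatrix}w_k,$$
with $x_0\ge0$, $u_k\ge0$, $x_N\le0$, and
$$f^1=-\sum_{k<N}4^{-k}\langle(2,4,0),u_k\rangle,\qquad f^2=\sum_{k<N}\langle(1,4,1),u_k\rangle.$$
This is the case $m=2$, $a=0$ of Theorem 4.2. Hence $D^C\mathcal F(0,0)(0,\dots,0,1)$ is a polygonal line with at least $N(N-1)/2$ vertices.

Suppose instead that both objectives have the same discount factor $\beta>0$. In the variables $\beta^kx_k$ and $\beta^ku_k$ the problem is stationary. By Theorem 4.1(a), the epiderivative then has $O(N\log(N+1))$ vertices in every direction. The same bound holds for every admissible stationary problem with three states and two objectives.

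**Remark 4.4.** Two questions remain open. We do not know whether the logarithm in Theorem 4.1(a) is needed at individual horizons when $s<n$ and $n+s$ is odd. Also, the number of controls in our examples grows with $n$, and we do not determine the sharp exponent for stationary problems with a single control.
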